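# Steady-state large deviations of entropy production in the disordered phase of the asymmetric Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy produced by a nonequilibrium network varies from one trajectory to another. For the asymmetric Sherrington–Kirkpatrick model, Aguilera, Igarashi and Shimazaki computed its mean, which is a first derivative of a large deviation function. Here we determine that function in a neighbourhood of zero bias, for a fixed typical realization of the couplings and in the long-time limit. We treat synchronous updates without external fields, at every positive temperature in the disordered phase. We prove that the function has an analytic thermodynamic limit, given by a single-spin problem. Its gradient recovers the known means, and we obtain its Hessian in closed form. At high temperature the solution covers all entropy production rates between the mean and its negative. At low temperature we prove that a dynamical phase transition occurs at a bias of size $O(\beta^{-2})$, so the restriction to small bias cannot be removed. The limit also holds for independent non-Gaussian couplings satisfying Lindeberg's condition.

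## Introduction

A system held out of equilibrium dissipates at a positive mean rate. Over a long observation, the fluctuations around this rate are described by a large deviation function. This function gives the probability of atypical dissipation and carries the symmetry known as the fluctuation theorem [1]. It is the logarithm of the top eigenvalue of a biased transition matrix, whose dimension grows exponentially with the number of elements.

The kinetic Ising model with independent random couplings is a standard example of a large irreversible system [2]. Aguilera, Igarashi and Shimazaki [3] introduced a generating functional for its forward and reversed path entropies. They averaged it over the couplings by a path integral method and differentiated at zero bias, obtaining the mean entropy rate and entropy production. Mean entropy production has since been computed for networks of continuous variables [4–6].

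Large deviation results for such dynamics go back to Ben Arous and Guionnet [7], Grunwald [8], and Moynot and Samuelides [9]. They concern a bounded time interval and probabilities averaged over the couplings. Over long times that average is dominated by rare networks, as we show below, so it does not describe a typical network. Transitions in biased trajectory ensembles have been studied for reversible spin glasses [10, 11]. We know of no earlier determination of the long-time large deviation function of entropy production for the asymmetric Sherrington–Kirkpatrick (SK) model.

Here we determine this function near zero bias, for synchronous updates and zero fields, throughout the disordered phase. This includes the nearly deterministic regime where Ref. [3] found the largest entropy production. In this phase the formulas of Ref. [3] become the first-order term of our solution. They are thereby proved with the long-time limit taken first.

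We begin with the model and its generating functional. We then state the solution and its consequences for fluctuations, dynamical phase transitions and non-Gaussian couplings. The proofs are in the Supplementary Notes.

## Results

### Synchronous asymmetric Sherrington–Kirkpatrick model

The state $\mathbf s\in\{\pm1\}^N$ evolves with transition matrix

$$P(\mathbf s,\mathbf s')=\prod_i p\big(s_i'\mid (J\mathbf s)_i\big),\qquad p(s\mid h)=e^{\beta sh-\ell(h)},\qquad \ell(h)=\log 2\cosh\beta h .$$

The couplings are $J_{ij}=J_0/N+G_{ij}$, where $\sqrt N\,G$ is the $N\times N$ corner of an infinite array of independent standard Gaussians. We have set the coupling width $\Delta J$ of Ref. [3] to one. The general case follows by replacing $(\beta,J_0)$ with $(\beta\Delta J,J_0/\Delta J)$.

Throughout, $0<\beta<\infty$ and $z$ is a standard Gaussian. Define

$$\chi=\beta\,\mathbb E\,\mathrm{sech}^2\beta z=\mathbb E[z\tanh\beta z]<\sqrt{2/\pi}.$$

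We work in the disordered phase,

$$\chi|J_0|<1. \tag{1}$$

Its boundary $\chi J_0=1$ is the critical line of Ref. [3]. If $|J_0|\le\sqrt{\pi/2}$, Eq. (1) holds at every temperature.

### Generating functional

For a bias $g=(g_1,g_2)$, the entropic part of the generating functional of Ref. [3] is

$$Z_n(g)=\Big\langle\prod_{t<n}P(\mathbf s_t,\mathbf s_{t+1})^{g_1}P(\mathbf s_{t+1},\mathbf s_t)^{g_2}\Big\rangle ,\qquad \Lambda_N(g)=\lim_{n\to\infty}\frac1n\log Z_n(g).$$

The brackets average over trajectories at fixed $J$. The number $e^{\Lambda_N(g)}$ is the Perron eigenvalue of

$$P_g(\mathbf s,\mathbf s')=P(\mathbf s,\mathbf s')^{1+g_1}P(\mathbf s',\mathbf s)^{g_2}.$$

The choice $g=(\lambda,-\lambda)$ gives $Z_n=\langle e^{\lambda W_n}\rangle$, where

$$W_n=\sum_{t<n}\log\frac{P(\mathbf s_t,\mathbf s_{t+1})}{P(\mathbf s_{t+1},\mathbf s_t)}$$

is the entropy released to the bath. The derivative of $\Lambda_N(\lambda,-\lambda)$ at zero is the steady-state entropy production.

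### The single-spin problem

Consider one spin on a time cycle $\mathbb Z/T\mathbb Z$, $T\ge5$, with path $s\in\{\pm1\}^T$ and field $h\in\mathbb R^T$. Set

$$w_g(s,h)=\prod_t p(s_{t+1}\mid h_t)^{1+g_1}\,p(s_{t-1}\mid h_t)^{g_2}.$$

For symmetric circulant matrices $Q$ and $A$, let

$$\Phi_T(g;Q,A)=\log\sum_s\mathbb E_{h\sim\mathcal N(0,Q)}\big[w_g(s,h)\,e^{s^\top As/2}\big]-\tfrac12\operatorname{tr}AQ .$$

Write $\langle\cdot\rangle_*$ for the normalized average under the weight inside the logarithm. The stationarity equations of $\Phi_T$ are

$$Q=\langle ss^\top\rangle_*,\qquad A=Q^{-1}\big(\langle hh^\top\rangle_*-Q\big)Q^{-1}. \tag{2}$$

**Proposition 1.** *There are absolute constants $r_0,K_0>0$ with the following property. For all $\beta$, all $T\ge5$ and all complex $g$ with $\beta|g|<r_0$, Eq. (2) has a unique solution $(Q_*,A_*)$ for which $Q_*-I$ and $A_*$ have absolute row sums at most $K_0\beta|g|$. This solution is real for real $g$. The function*

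$$\varphi_T(g)=\Phi_T(g;Q_*,A_*)/T$$

*is analytic, and $|\varphi_T(g)+(g_1+g_2)\log2|\le K_0$.*

### Solution of the model

**Theorem 1.** *Assume Eq. (1). As $T\to\infty$, $\varphi_T$ converges to an analytic function $\varphi$ on $\beta|g|<r_0$. There is $r=r(\beta,J_0)\in(0,r_0]$ such that, almost surely,*

$$\lim_{N\to\infty}\frac{\Lambda_N(g)}N=\varphi(g)\qquad\text{for all real } g \text{ with }\beta|g|<r. \tag{3}$$

*In the range $\beta(3+|J_0|)\le1/2$, $r$ can be chosen independent of $\beta$. With $s$ drawn from $p(\cdot\mid z)$,*

$$\begin{aligned}\varphi(g)={}&g_1\beta\chi-(g_1+g_2)\,\mathbb E\ell(z)+\tfrac12\operatorname{Var}\big[g_1\beta sz-(g_1+g_2)\ell(z)\big]\\&+\frac{\beta^2g_2^2}{2}\,\frac{1+\chi^2-\chi^4}{(1-\chi^2)^2}+O(|g|^3).\end{aligned}\tag{4}$$

The functions $\Lambda_N$ are convex, so their gradients at zero also converge. Per spin, the steady-state entropy rate therefore tends to $\mathcal S=\mathbb E\ell(z)-\beta\chi$, and the reversed entropy rate tends to $\mathbb E\ell(z)$. The entropy production tends to

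$$\sigma=\beta\chi=\beta^2\,\mathbb E\,\mathrm{sech}^2\beta z .$$

These are the values found in Ref. [3] for this phase.

### Fluctuations of the entropy production

Write $\varphi_{\rm ep}(\lambda)=\varphi(\lambda,-\lambda)$. Equation (4) gives $\varphi_{\rm ep}(\lambda)=\sigma\lambda+V\lambda^2/2+O(\lambda^3)$, where

$$V=\beta^2\left[1-\chi^2+\frac{1+\chi^2-\chi^4}{(1-\chi^2)^2}\right]. \tag{5}$$

The ratio $V/2\sigma$ tends to its near-equilibrium value $1$ as $\beta\to0$. It grows linearly in $\beta$ at low temperature.

**Corollary 1.** *Assume Eq. (1). Almost surely the following holds for every sequence $n=n_N\to\infty$ and all initial laws, which may depend on $J$. If $0<\lambda<r/(\sqrt2\beta)$ and $x=\varphi_{\rm ep}'(\lambda)$, then*

$$\lim_{N\to\infty}\frac1{Nn}\log\Pr(W_n\ge Nnx)=-I(x),\qquad I(x)=\lambda x-\varphi_{\rm ep}(\lambda).$$

*The same holds for the lower tail when $-r/(\sqrt2\beta)<\lambda<0$. Near the mean, $I(x)=(x-\sigma)^2/2V+O(|x-\sigma|^3)$. For fixed $J_0$ and sufficiently small $\beta$, the range of $\varphi'_{\rm ep}$ over $|\lambda|<r/(\sqrt2\beta)$ contains $[-\sigma,\sigma]$.*

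Averaging $Z_n$ over the couplings gives a different answer. Start from the uniform law and keep only the constant all-plus trajectory. This gives

$$\mathbb E_JZ_n(\lambda,-\lambda)\ge2^{-N}\big(\mathbb E\,p(1\mid J_0+z)^n\big)^N .$$

Since $n^{-1}\log\mathbb E\,p(1\mid J_0+z)^n\to0$, the averaged growth rate is nonnegative for every $\lambda$. In contrast, $\varphi_{\rm ep}(\lambda)<0$ for small negative $\lambda$. This does not affect Ref. [3], which uses the average only through its derivatives at zero.

### A dynamical phase transition at low temperature

**Theorem 2.** *There are absolute constants $\beta_1,c_1$ such that the following holds for $\beta\ge\beta_1$ under Eq. (1). Almost surely, every subsequential limit of $\lambda\mapsto\Lambda_N(\lambda,-\lambda)/N$ fails to be analytic at some point of $[-c_1/\beta^2,0)$.*

The reason is that the network has states in which it can remain, producing no entropy, at a cost of only $O(N/\beta)$ in log-probability per step.

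### Non-Gaussian couplings

**Corollary 2.** *Assume Eq. (1). Let the $G_{ij}$ instead be independent and centred with variance $1/N$. Suppose that $N^{-1}\sum_{ij}\mathbb E[G_{ij}^2;|G_{ij}|>\varepsilon]\to0$ for every $\varepsilon>0$. Then Eq. (3) holds in probability.*

## Discussion

For the synchronous zero-field model in the disordered phase, we have extended the mean entropy production of Ref. [3] to its large deviation function near the mean. The main difficulty is to make the admissible bias independent of the observation time. A slowly varying pattern of spins can gain weight at every step, while its cost under the Gaussian average is paid only once. Supplementary Notes 2–5 show that a typical network offers no such gain at small bias.

Several ingredients come from earlier work:

- The counting bound is of the type used in Refs. [7–9].
- The use of many replicas around a common mean follows Subag [12] and Chen, Panchenko and Subag [13].
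- Trading entropy for a covariance bound is in the spirit of Eldan [14].
- The mean-field map is that of Mézard and Sakellariou [15].
- The log-concave auxiliary field follows Bauerschmidt and Bodineau [16].

The ordered phase, external fields and asynchronous updates, for which Ref. [3] also gives means, are not treated here. The radius $r$ is not explicit. We identify $V$ as the curvature of the limiting function, and do not prove convergence of the finite-$N$ variances. The exact location and the order of the transition in Theorem 2 remain open.

## References

1. J. L. Lebowitz and H. Spohn, J. Stat. Phys. 95, 333 (1999).
2. A. Crisanti and H. Sompolinsky, Phys. Rev. A 37, 4865 (1988).
3. M. Aguilera, M. Igarashi and H. Shimazaki, Nat. Commun. 14, 3685 (2023); arXiv:2205.09886.
4. T. M. Pham, A. Alonso and K. Proesmans, New J. Phys. 27, 023003 (2025).
5. T. M. Pham and D. Gupta, arXiv:2603.27658.
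6. T. Chotibut, E. Gudowska-Nowak and M. A. Nowak, arXiv:2608.25030.
7. G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields 102, 455 (1995).
8. M. Grunwald, Probab. Theory Relat. Fields 106, 187 (1996).
9. O. Moynot and M. Samuelides, Probab. Theory Relat. Fields 123, 41 (2002).
10. K. van Duijvendijk, R. L. Jack and F. van Wijland, arXiv:0905.4878.
11. R. L. Jack and J. P. Garrahan, arXiv:0910.1111.
12. E. Subag, *Free energy landscapes in spherical spin glasses*, arXiv:1804.10576.
13. W.-K. Chen, D. Panchenko and E. Subag, *Generalized TAP free energy*, Commun. Pure Appl. Math. 76 (2023).
14. R. Eldan, arXiv:1811.11530.
15. M. Mézard and J. Sakellariou, arXiv:1103.3433.
16. R. Bauerschmidt and T. Bodineau, J. Funct. Anal. 276, 2582 (2019).
17. Z. D. Bai and Y. Q. Yin, Probab. Theory Relat. Fields 73, 555 (1986).
18. R. Kotecký and D. Preiss, Commun. Math. Phys. 103, 491 (1986).
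19. L. A. Caffarelli, Commun. Math. Phys. 214, 547 (2000).
20. M. Talagrand, Geom. Funct. Anal. 6, 587 (1996).
21. M. Rudelson and R. Vershynin, Electron. Commun. Probab. 18, no. 82 (2013).
22. R. T. Powers and E. Størmer, Commun. Math. Phys. 16, 1 (1970).
23. S. Chatterjee, Ann. Probab. 34, 2061 (2006).

---

# Supplementary Information

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Shannon entropy is $H$ and relative entropy is $D$. Scalar functions act on vectors coordinatewise. The constant $K$ may change from line to line. It never depends on $N$, and depends on $T$ only when written $K_T$. A random vector $\xi$ has *variance proxy* $c$ if $\mathbb Ee^{\theta\cdot\xi}\le e^{c|\theta|^2/2}$ for all $\theta$.

Set $\gamma=g_1+g_2$, $L=3+|J_0|$ and

$$F(u,c)=\mathbb E\tanh\beta(u+\sqrt c\,z),\qquad \psi(q)=\mathbb E\tanh\beta z\tanh\beta z',$$

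where $z,z'$ are standard Gaussians with correlation $q$. The Hermite expansion gives $\psi(q)=\sum_{k\text{ odd}}c_k^2q^k$, with $\sum kc_k^2\le\beta^2$ and $\kappa:=\psi(1)<1$.

Besides Gaussian concentration, we use the following results.

- **Bai–Yin [17].** Almost surely $\limsup_N\|G^k\|\le k+1$ for each $k$. In particular $\|J\|\le L$ for large $N$.
- **Kotecký–Preiss [18].** Suppose polymer activities satisfy $\sum_{Y\ni t}|\zeta(Y)|e^{|Y|}\le1$ at every site $t$. Then the partition function is nonzero and its logarithm is a convergent sum over clusters. The clusters meeting a given site contribute at most $1$ in absolute value.
- **Caffarelli [19].** The Brenier map from a standard Gaussian to a density $e^{-f}$ with $\nabla^2f\succeq I/c$ is $\sqrt c$-Lipschitz.
- **Talagrand [20].** A law $\mu$ can be coupled to a standard Gaussian with mean squared distance at most $2D(\mu\|\mathcal N(0,I))$.
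- **Hanson–Wright [21].** Let the $\epsilon_t$ be independent and centred with $|\epsilon_t|\le2$, and let $\Omega$ have zero diagonal and $\|\Omega\|\le1/K$. Then $\log\mathbb Ee^{\epsilon^\top\Omega\epsilon}\le K\|\Omega\|_F^2$.
- **Powers–Størmer [22].** If $0\preceq C\preceq Q$, then $\|Q^{1/2}-C^{1/2}\|_F^2\le\operatorname{tr}(Q-C)$.

## Supplementary Note 1: Solution of the single-spin problem

We prove Proposition 1 and show that each $\varphi_T$ has the expansion (4). Constants in steps (i) and (ii) are absolute.

**(i) Cluster expansion.** Write $Q=I+q$, with $q$ of zero diagonal, and measure matrices by their absolute row sums. Let $\beta g,q,A$ be complex and of size at most a small constant $r_1$. Put $X_t=(h_t,s_{t+1})$, and add sources $e^{\theta_t\cdot X_t}$ whose components are at most $r_1$ in modulus.

At zero parameters the $X_t$ are independent. Apart from the factor $2^{-\gamma T}(\det Q)^{-1/2}$, the weight relative to this product law is $\exp(\sum_tU_t+\sum_{t<t'}V_{tt'})$, where

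$$|U_t|\le Kr_1|X_t|^2,\qquad |V_{tt'}|\le b_{tt'}|X_t||X_{t'}|,\qquad \sum_{t'}b_{tt'}\le Kr_1 .$$

Normalize each one-site factor, whose mean is $1+O(r_1)$. Then expand $\prod(1+(e^{V_{tt'}}-1))$ into connected components.

On a set $Y$ of $k\ge2$ sites, the sum over connected graphs is at most

$$e^{\sum|V_{tt'}|}\sum_{\rm trees}\ \prod_{\rm edges}|V_{tt'}|$$

in modulus. A vertex of degree $d$ contributes at most $2\mathbb E|X|^de^{Kr_1|X|^2}\le K^d(d-1)!$. There are $(k-2)!/\prod(d_i-1)!$ labelled trees with given degrees, and at most $4^k$ degree sequences. Hence

$$\sum_{Y\ni t,\,|Y|=k}|\zeta(Y)|\le(Kr_1)^{k-1}.$$

Fix $r_1$ so that the Kotecký–Preiss condition holds. The log-partition function is then analytic and $O(T)$, and it changes by $O(1)$ when a single $\theta_t$ changes. By Cauchy's estimate its $\theta_t$-derivative is bounded on the polydisc of half the radius. A bounded analytic function on a polydisc has a gradient of bounded $\ell^1$ norm at the centre. At $\theta=0$ the means vanish by symmetry, so

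$$\sum_{t'}\|\langle X_tX_{t'}^\top\rangle_*\|\le K .$$

**(ii) Fixed point.** The right sides of Eq. (2) are therefore bounded analytic functions of $(\beta g,q,A)$ in the row-sum norm. The origin solves the equations. To first order, the equations at lag $k\ne0$ read

$$q_k=\chi^2q_k+A_k+\beta g_2\chi\,1_{k=\pm2},\qquad A_k=\chi^2A_k+\beta g_2\chi\,1_{k=\pm2}, \tag{S1}$$

and at lag zero $A_0=0$. Since $1-\chi^2\ge1-2/\pi$, this linear system has a uniformly bounded inverse. Cauchy's estimate bounds the second derivatives. The contraction proof of the implicit function theorem therefore applies with absolute radii, and Proposition 1 follows.

**(iii) Expansion.** By stationarity,

$$\partial_1\varphi_T=\langle\beta s_{t+1}h_t-\ell(h_t)\rangle_*,\qquad \partial_2\varphi_T=\langle\beta s_{t-1}h_t-\ell(h_t)\rangle_* .$$

At first order, even one-site observables respond only to the one-site perturbation $g_1\beta s_{t+1}h_t-\gamma\ell(h_t)$. This gives the first line of Eq. (4). The remaining observable satisfies, by Eq. (S1),

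$$\langle s_{t-1}h_t\rangle_*=\beta g_2+\chi(q_2+A_2)+O(|g|^2)=\beta g_2\frac{1+\chi^2-\chi^4}{(1-\chi^2)^2}+O(|g|^2).$$

This gives the second line. ∎

## Supplementary Note 2: Entropy bounds for a typical network

Let $T\ge1$. For $S\in\{\pm1\}^{N\times T}$, set $Q_S=S^\top S/N$ and $\bar m_S=S^\top\mathbf 1/N$. Given a law $\nu_N$ of $S$, let $\mu_i$ be the law of the $i$th row of $(S,JS)$. Let $\mathfrak n(u,C)$ be the product of counting measure on $\{\pm1\}^T$ and $\mathcal N(u,C)$.

Lemmas 1 and 3 hold on a single event of probability one. On this event they apply to all $T$, all subsequences and all $\nu_N$, including laws that depend on $J$.

**Lemma 1.** *Suppose $(\bar m_S,Q_S)\to(\bar m,Q)$ in $\nu_N$-probability and $N^{-1}\sum_i\mu_i\to\mu$ weakly. Then*

$$\limsup H(\nu_N)/N\le-D\big(\mu\,\|\,\mathfrak n(J_0\bar m,Q)\big).$$

*Proof.* For fixed $S$, the rows of $JS$ are independent with law $\mathcal N(J_0\bar m_S,Q_S)$. For a compactly supported continuous $f$, put $c_f(S)=\log\int e^fd\mathfrak n(J_0\bar m_S,Q_S)$. The expectation of

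$$\sum_S\exp\Big(\sum_if(S_i,(JS)_i)-Nc_f(S)\Big)$$

is at most the number of values of $(\bar m_S,Q_S)$, which is polynomial in $N$. By Borel–Cantelli, the sum is almost surely at most $e^{o(N)}$ for each $f$ in a countable dense family. The Gibbs variational inequality gives

$$\limsup H(\nu_N)/N\le\log\int e^fd\mathfrak n(J_0\bar m,Q)-\int f\,d\mu.$$

Optimize over $f$. ∎

**Lemma 2.** *For any law $\nu^0$ of $S$ and any $v>0$, there is a law $\nu$ with mean $\bar S$ such that $\operatorname{Cov}(\nu)\preceq vI$ and $D(\nu\|\nu^0)\le\|\bar S\|_F^2/2v$.*

*Proof.* Let $\bar S$ maximize

$$f(B)=\log\mathbb E_{\nu^0}e^{\langle B,S\rangle/v}-\|B\|_F^2/2v,$$

and take $\nu\propto e^{\langle\bar S,S\rangle/v}\nu^0$. The first- and second-order conditions give the mean and the covariance bound. Finally, $D(\nu\|\nu^0)=\|\bar S\|_F^2/2v-f(\bar S)$ and $f(\bar S)\ge f(0)=0$. ∎

When $\|J\|\le L$, the average of $\int|h|^2d\mu_i$ is at most $L^2T$. Along a subsequence, the empirical distribution of the $\mu_i$ therefore converges to the law of a random measure $\mu_\omega$. Here we use the Wasserstein-1 topology on measures. Averages of Lipschitz observables converge as well.

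We write $\mathbb E_\omega$ for the average under $\mu_\omega$ and $\mathbb E$ for the full average. Set

$$m=\mathbb E_\omega s,\quad u=\mathbb E_\omega h,\quad Q=\mathbb Ess^\top,\quad R=\mathbb Emm^\top,\quad C=Q-R .$$

**Lemma 3.** *Suppose $Q_S$ is constant on the support of $\nu_N$, and $\operatorname{Cov}(\nu_N)\preceq v_NI$ with $v_N=o(N)$. Along such a subsequence,*

$$\limsup H(\nu_N)/N\le-\mathbb E\,D\big(\mu_\omega\|\mathfrak n(u,C)\big).$$

*Moreover $\mathbb E|u|^2\le L^2\operatorname{tr}R$ and $\mathbb E\operatorname{Cov}_\omega(h)\preceq L^2C$. If $v_N=v$, then $C\preceq vI$.*

*Proof.* The last three bounds hold at finite $N$ and pass to the limit.

For the entropy bound, take $k$ independent replicas from $\nu_N$. Their cross overlaps have variance $O(v_N/N)$, so they converge to $R$. Apply Lemma 1 with $kT$ columns. It bounds $k\limsup H(\nu_N)/N$ by $-D(\mathbb E\mu_\omega^{\otimes k}\|\mathfrak n_k)$. Under $\mathfrak n_k$, the field of replica $j$ is $J_0\bar m+\xi+\xi^j$, with independent $\xi\sim\mathcal N(0,R)$ and $\xi^j\sim\mathcal N(0,C)$.

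Expand this relative entropy by the chain rule over replicas. The law of replica $j$ given its predecessors converges almost surely to $\mu_\omega$ as $j\to\infty$. The corresponding reference measure is $\mathfrak n(y_j,C_j)$ for some $y_j$, with $C_j\to C$.

By lower semicontinuity, the conditional relative entropies have lower limit at least $\inf_yD(\mu_\omega\|\mathfrak n(y,C))$. Along unbounded $y_j$ they diverge, by tightness. The infimum is attained at the mean $y=u$. All terms are at least $-T\log2$, so Fatou's lemma applies. Divide by $k$ and let $k\to\infty$. ∎

## Supplementary Note 3: Stability of the mean-field map

Assume Eq. (1). Write $|m|_N=|m|/\sqrt N$, and define on $[-1,1]^N$

$$\mathcal M(m)=F\big(Jm,\,1-|m|_N^2\big).$$

This map is $K$-Lipschitz, because $\partial_uF$ and $\partial_cF=\frac12\partial_u^2F$ are bounded.

**Proposition 2.** *There is $k=k(\beta,J_0)$ such that, almost surely for all large $N$, $|\mathcal M^k(m)|_N\le\frac12|m|_N$ for every $m$.*

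If $\beta L\le1/2$, then $k=1$ works. We prove the general case in three steps.

**(i) An entropy inequality for orbits.** Let $(m_t,u_t)_{t\le n}$ be random variables whose law is a limit of the empirical distribution of the coordinates of $(\mathcal M^tm,J\mathcal M^tm)_{t\le n}$. The starting points $m$ are arbitrary. With $q_t=\mathbb Em_t^2$,

$$|m_t|\le1,\qquad\mathbb Eu_t^2\le L^2,\qquad m_{t+1}=F(u_t,1-q_t). \tag{S2}$$

Let $h_t=u_t+\sqrt{1-q_t}\,z_t$, with fresh independent standard Gaussians $z_t$. Let $\mathcal G$ be the Gaussian law with means $J_0\mathbb Em_t$, unit variances, and covariances $Q_{tt'}=\mathbb Em_tm_{t'}$ for $t\ne t'$. Let $\eta(m)$ be the entropy of a sign with mean $m$. We claim that for $b\le b'\le n$,

$$D\big(\mathrm{law}(h_{[b,b']})\,\|\,\mathcal G_{[b,b']}\big)\le\mathbb E\,\eta\big(\mathbb E[m_b\mid h_{[b,b']}]\big)-\mathbb E\,\eta(m_b). \tag{S3}$$

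A piece of an orbit is an orbit, so we may take $b=0$ and $b'=n$. Let $\nu^0$ be the path law of the chain started from the product measure with mean $m$. Condition it on the most likely value of $Q_S$, and apply Lemma 2 with $v=\sqrt N$. The resulting law $\nu$ satisfies $D(\nu\|\nu^0)=o(N)$. Thus

$$H(\nu)=-\mathbb E_\nu\log\nu^0+o(N). \tag{S4}$$

Take the limit of Lemma 3 jointly with the orbit coordinates, and call its means $m',u'$. Let $\mu'_\omega$ be the following law: $s_0$ has mean $m_0$, $h\sim\mathcal N(u',C)$ is independent of $s_0$, and $s_{t+1}\sim p(\cdot\mid h_t)$.

The function $-\log\nu^0$ is a sum over sites of nonnegative lower semicontinuous terms. So Eq. (S4) and Lemma 3 give $\mathbb ED(\mu_\omega\|\mu'_\omega)\le0$. Hence $\mu_\omega=\mu'_\omega$.

It follows that $m_0'=m_0$ and $m'_{t+1}=F(u'_t,1-\mathbb E(m'_t)^2)$. Also $\mathbb E(u_t'-u_t)^2\le L^2\mathbb E(m_t'-m_t)^2$. By induction, $m'_t=m_t$ and $u'_t=u_t$.

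Next, $C_{0t}=0$ for $t>0$. For $t\ne t'$, $C_{tt'}=0$ implies $C_{t+1,t'+1}=0$. So $C$ is diagonal, and $h$ has the law defined above.

Finally, Eq. (S4) gives

$$\liminf H(\nu)/N\ge\mathbb E\eta(m_0)+\sum_{t<n}\mathbb E\eta(\tanh\beta h_t).$$

Lemma 1 bounds the same quantity above by

$$\mathbb E\eta(\mathbb E[m_0\mid h])+\sum_{t<n}\mathbb E\eta(\tanh\beta h_t)-D(\mathrm{law}(h)\|\mathcal G).$$

This proves Eq. (S3).

**(ii) Every orbit becomes small.** Fix $\varepsilon>0$. We show that for some deterministic $n$, no family satisfying Eqs. (S2) and (S3) has $q_t\ge\varepsilon^2$ for all $t\le n$.

Suppose otherwise. Taking weak limits gives an infinite such family. Equation (S3) survives the limit because relative entropy is lower semicontinuous and the conditional entropy of a sign is upper semicontinuous. By martingale convergence it also holds with $b'=\infty$. Its right side is at most $\log2$, so the law of $h$ is absolutely continuous with respect to $\mathcal G$.

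Choose $t_i\to\infty$ so that, for each $j\ge0$:

- $m_{t_i+j}$ converges weakly in $L^2$ to some $\bar m_j$;
- $h_{t_i+j}$ converges weakly in $L^2(\mathcal G)$ to some $\bar u_j$;
- $q_{t_i+j}\to\bar q_j+\delta_j$, where $\bar q_j=\mathbb E\bar m_j^2$ and $\delta_j\ge0$.

Under $\mathcal G$, the variance of $\bar u_j$ is $\lim_i\lim_{i'}Q_{t_i+j,t_{i'}+j}=\bar q_j$. Testing against Gaussian exponentials shows that

$$e^{\mathrm i\theta h_{t_i+j}}\to e^{\mathrm i\theta\bar u_j-\theta^2(1-\bar q_j)/2}\quad\text{weak-* in }L^\infty(\mathcal G).$$

By absolute continuity, this also holds under the actual law of $h$. Hence $f(h_{t_i+j})$ converges weakly to $\mathbb E_zf(\bar u_j+\sqrt{1-\bar q_j}\,z)$ for every bounded continuous $f$. Dividing characteristic functions shows that $u_{t_i+j}$ converges in law to $\bar u_j+\sqrt{\delta_j}\,z$, with $z$ independent.

The variables $\tanh\beta h_t-m_{t+1}$ are orthogonal, so they converge weakly to zero. We obtain

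$$\bar m_{j+1}=F(\bar u_j,1-\bar q_j),\qquad \delta_{j+1}=\mathbb E\operatorname{Var}_zF\big(\bar u_j+\sqrt{\delta_j}z,\,1-\bar q_j-\delta_j\big).$$

Since $\mathbb Eh_t^2\le L^2+1$, we have $\mathbb E\tanh^2\beta h_t\le1-c$ for some $c>0$. The Hermite expansion gives

$$\operatorname{Var}_z\mathbb E_{z'}f(\sqrt\rho z+\sqrt{1-\rho}z')\le\rho\operatorname{Var}f(z).$$

Therefore

$$\delta_{j+1}\le\frac{\delta_j}{1-\bar q_j}\,(1-c-\bar q_{j+1}).$$

The ratio $\delta_j/(1-\bar q_j)$ thus contracts by $1-c$ at each step, and $\delta_j\le(1-c)^j$.

For $j\ge1$, $\bar m_j$ is a weak limit of variables $\tanh\beta h_t$ with $t\to\infty$. It is therefore a function of $h_{[b,\infty)}$ for every $b$. Also $\mathbb E(m_{t_i+j}-\bar m_j)^2\to\delta_j$. Given $\delta>0$, a suitable choice of $b=t_i+j$ then makes the right side of Eq. (S3), with $b'=\infty$, smaller than $\delta^2/2$.

For distinct $t,t'\ge b$, Pinsker's inequality now gives

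$$|\mathbb Em_{t+1}-F(J_0\mathbb Em_t,1)|\le\delta,\qquad |Q_{t+1,t'+1}-\mathbb E_{\mathcal G}\tanh\beta h_t\tanh\beta h_{t'}|\le\delta .$$

The derivative $\partial_uF(u,1)$ is a convolution of symmetric unimodal functions, so $|F(u,1)|\le\chi|u|$. Since $\delta$ is arbitrary, the first bound and Eq. (1) imply $\mathbb Em_t\to0$. The second bound and $|\psi(q)|\le\kappa|q|$ then imply $Q_{tt'}\to0$ as distinct $t,t'\to\infty$.

Thus $\bar q_j=0$, and $\varepsilon^2\le\delta_j\le(1-c)^j$ for all $j$. This is a contradiction. Consequently, almost surely for large $N$, every orbit enters $\{|m|_N\le\varepsilon\}$ within $n$ steps.

**(iii) Contraction near zero.** Let $\mathbf e=\mathbf 1/\sqrt N$, and fix $j\ge1$ and $\theta>0$. We claim that for small $\delta$, almost surely for large $N$,

$$|x^\top G^jy|\le\theta \tag{S5}$$

whenever each of $x,y$ is either $\mathbf e$ or a unit vector with at most $\delta N$ nonzero entries.

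To see this, replace $G$ by its Frobenius projection $\hat G$ on $\{\|G\|\le3\}$. By orthogonal invariance and Wick's formula, $\mathbb E\hat G^j=o(1)I$. Gaussian concentration bounds the failure probability for fixed $x,y$ by $e^{-c_j\theta^2N}$. A union bound over nets of size $e^{K\delta\log(1/\delta)N}$ proves the claim.

Expand $J^j=(G+J_0\mathbf e\mathbf e^\top)^j$. Words containing a factor $\mathbf e^\top G^i\mathbf e$ with $i\ge1$ vanish in the limit. The Bai–Yin bound then gives

$$\limsup_N\|(\chi J)^j\|\le(j+1)^4\rho^j,\qquad\rho=\chi\max(1,|J_0|)<1 .$$

The expansion also shows that Eq. (S5) holds for $J$ and sparse $x,y$, after decreasing $\delta$.

The ratio $F(u,c)/u$ lies in $[0,\beta]$ and tends to $\chi$ as $(u,c)\to(0,1)$. Given $k,\theta,\delta$, Markov's inequality provides $\varepsilon$ such that $|m|_N\le\varepsilon$ implies

$$\mathcal M^k(m)=\Big[\prod_{j=1}^k(\chi I+D_j+D_j')J\Big]m .$$

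Here $\|D_j'\|\le\theta$, and $D_j$ is diagonal with at most $\delta N$ nonzero entries, each bounded by $\beta$.

Expand the product. The terms with no $D'$ and at most one $D$ have total norm at most $K(k+1)^9\rho^{k-1}+o(1)$. Fix $k$ so that this is below $1/4$. Every other term contains a $D'$ or a factor $DJ^jD$ with $j\ge1$. Their total is below $1/4$ for small $\theta,\delta$.

So $\mathcal M^k$ halves the norm on the $\varepsilon$-ball. By step (ii) every orbit reaches this ball in a bounded time. Since $|\mathcal M(m)|_N\le\beta L|m|_N$, Proposition 2 follows after enlarging $k$. ∎

**Consequence.** For a cyclic sequence of vectors $m_t$, Proposition 2 and the Lipschitz bound give

$$|m_{t+k}|_N\le\tfrac12|m_t|_N+K\sum_{j<k}|m_{t+j+1}-\mathcal M(m_{t+j})|_N .$$

Take $\ell^2$ norms over the cycle, and apply the result to the columns of $\bar S$. In the limit of Lemma 3 we obtain

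$$\operatorname{tr}R\le K\,\mathbb E\sum_{t\in\mathbb Z/T\mathbb Z}\big(m_{t+1}-F(u_t,C_{tt})\big)^2, \tag{S6}$$

with $K$ independent of $T$. If $\beta L\le1/2$, one can take $K=4$.

## Supplementary Note 4: Stability of the single-spin problem

Let $g$ be real, and let the time set $\mathbb T$ consist of one or two copies of $\mathbb Z/T\mathbb Z$. Let $\mu_*$ be the law of $\langle\cdot\rangle_*$ at $(Q_*,A_*)$. For two copies, use product weights and block-diagonal matrices. Choose $a>0$ with

$$\|Q_*^{-1}-I\|+\|A_*\|+\beta|g_1|+\beta|g_2|\le a/2 .$$

By Proposition 1, $a$ can be made arbitrarily small by restricting $\beta|g|$, uniformly in $T$.

We consider the following data:

- a random law $\mu_\omega$ of $(s,h)$ and a random vector $u=u_\omega$, with finite second moments;
- a deterministic matrix $C$ with $0\preceq C\preceq Q:=\mathbb Ess^\top$ and $\|C\|\le v$;
- an orthogonal projection $\Pi$ and a number $M\ge1$ with $(I-\Pi)C(I-\Pi)\preceq MI$.

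Set $R=Q-C$ and

$$\mathcal V=\mathbb E\log w_g-\mathbb ED(\mu_\omega\|\mathfrak n(u,C)),$$

$$Y_0=\|Q^{1/2}-Q_*^{1/2}\|_F^2,\qquad Y=Y_0+\operatorname{tr}R+\mathbb E|u|^2 .$$

**Proposition 3.** *Suppose $a\le a_0$ and $\mathcal V$ is finite. There is $\mathcal D\ge0$ such that, with $\mathcal E=M\mathcal D+\operatorname{tr}\Pi C+\mathbb E|\Pi(h-u)|^2$,*

$$\mathcal V\le|\mathbb T|\varphi_T-\mathcal D+K_v\sqrt a\,(Y+\mathcal D), \tag{A}$$

$$\mathbb E\sum_t\big(\mathbb E_\omega s_{t+1}-F(u_t,C_{tt})\big)^2\le K(\mathcal E+aY), \tag{B}$$

$$Y\le K\big(\mathcal E+\operatorname{tr}R+\mathbb E|u|^2\big). \tag{C}$$

*The constants $a_0>0$ and $K$ depend only on an upper bound for $\beta$. The constant $K_v$ depends also on $v$.*

**(i) Gaussian coordinates for $\mu_*$.** Denote the field under $\mu_*$ by $x$. Put $s_t^+=s_{t+1}$ and $(\Gamma x)_t=\beta(g_1x_t+g_2x_{t+2})$. Then

$$\log w_g(s,x)=s^+\cdot(\beta x+\Gamma x)-(1+\gamma)\sum_t\ell(x_t).$$

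For $X=(x,s^+)$, define a symmetric matrix $\Sigma$ by

$$X^\top\Sigma X=a|X|^2+x^\top(I-Q_*^{-1})x+s^{+\top}A_*s^++2s^+\cdot\Gamma x .$$

It satisfies $aI/2\preceq\Sigma\preceq2aI$. Adjoin a variable $y=(y',y'')$ with conditional law $\mathcal N(\Sigma X,\Sigma)$.

Given $(x,y)$, the spins $s_t^+$ are independent with means $\tanh(\beta x_t+y_t'')$. Given $y$, the $x_t$ are independent, with densities

$$\rho(x)\propto\exp\big(-(1+a)x^2/2+y_t'x+U(x,y_t'')\big).$$

Here $U(x,y'')=\log2\cosh(\beta x+y'')-(1+\gamma)\ell(x)$, and

$$|\partial_xU|+|\partial_x^2U|\le K(\min(|y''|,1)+a). \tag{S7}$$

Write $x_t=\mathsf x(z_t,y_t)$, where $\mathsf x(\cdot,y_t)$ is the increasing map from $\mathcal N(0,1)$ to $\rho$. Put $\alpha=(1+a)^{-1/2}$. The function $\mathsf x$ is odd, and

$$|\mathsf x(z,y)-\alpha z|\le K(|y|+a),\qquad|\nabla\mathsf x|\le K. \tag{S8}$$

The first bound follows by likelihood-ratio comparison with shifted Gaussians.

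For the second, measure $x$ from $\alpha^2y'$. Then $\rho$ is a centred Gaussian density times the exponential of a $K$-Lipschitz function, and $|x-\alpha z|\le K$. For $x\ge0$, direct integration gives

$$\int_x^\infty(1+\xi)\rho(\xi)\,d\xi\le K\rho(x).$$

This bounds $\partial_y\mathsf x=\rho(x)^{-1}\int_x^\infty\partial_y\rho$, because $|\partial_y\log\rho(\xi)|\le K(1+|\xi|)$. It also bounds $\partial_z\mathsf x$, because the Gaussian density at $z$ is at most $K(1+|z|)\int_x^\infty\rho$. The case $x\le0$ is symmetric.

In particular $\operatorname{Cov}(X\mid y)\preceq KI$. The negative log-density of $y$ has Hessian $\Sigma^{-1}-\operatorname{Cov}(X\mid y)\succeq I/4a$. By Caffarelli's theorem and symmetry, $y$ is an odd $2\sqrt a$-Lipschitz function of a standard Gaussian vector $\zeta$, independent of $z$.

Call a vector $\xi_t=\xi(z_t,y_t)$ *small* if $|\xi|\le K(|y|+a)$ and $\xi$ is $K$-Lipschitz in $y$. Under the Gaussian law, $\mathbb E[\xi_t\mid z]$ depends only on $z_t$ and is bounded by $K\sqrt a$. Given $z$, the vector $\xi-\mathbb E[\xi\mid z]$ has variance proxy $Ka$. If $\xi$ is odd, Hoeffding's lemma shows that $\xi$ itself has variance proxy $Ka$.

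**(ii) An exact decomposition.** Let $\Delta=C^{1/2}Q_*^{-1/2}-I$. Then $\|\Delta\|\le K_v$, and the Powers–Størmer inequality gives $\|\Delta\|_F^2\le KY$. The map

$$h=x+d,\qquad d=u+\Delta x,$$

sends $\mathcal N(0,Q_*)$ to $\mathcal N(u,C)$. Pull the density of $\mu_\omega$ back through this map, and adjoin $y$ with the kernel of step (i). Neither operation changes relative entropies.

Define $\mathcal D=\mathcal D_1+\mathcal D_2$ as follows. The term $\mathcal D_1$ is the mean relative entropy of the resulting law of $(z,\zeta)$ with respect to the standard Gaussian. The term $\mathcal D_2$ is the mean relative entropy of $s^+$ given $(\omega,x,y)$, with respect to independent signs with mean vector

$$f=\tanh(\beta h+y''+\Gamma d).$$

The density of $\mu_*$ with respect to $\mathfrak n(0,Q_*)$ is

$$w_g(s,x)\exp\big(\tfrac12s^\top A_*s-\tfrac12\operatorname{tr}A_*Q_*-|\mathbb T|\varphi_T\big).$$

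Insert it into $\mathcal V$ and use the chain rule. Absorbing the term $s^+\cdot(\beta d+\Gamma d)$ into the conditional law of the spins gives

$$\mathcal V=|\mathbb T|\varphi_T-\mathcal D+\mathbb E\Theta-\tfrac12\operatorname{tr}A_*(Q-Q_*), \tag{S9}$$

$$\Theta=\sum_t\big[U(x_t+d_t,\,y_t''+(\Gamma d)_t)-U(x_t,y_t'')\big].$$

By Talagrand's inequality, couple $(z,\zeta)$ to a standard Gaussian $(z^*,\zeta^*)$ independent of $\omega$, at mean squared distance at most $2\mathcal D$. Take the starred variables conditionally independent of the spins given $(\omega,z,\zeta)$. A superscript $*$ means evaluation at $(\omega,z^*,\zeta^*)$. Thus

$$\mathbb E|x-x^*|^2\le K\mathcal D,\quad \mathbb E|y-y^*|^2\le Ka\mathcal D,\quad\mathbb E|d^*|^2\le KY,\quad\mathbb E|d|^2\le K_v(Y+\mathcal D).$$

We need two further estimates. Let $\xi(z,\zeta)$ have variance proxy $Ka$ under the Gaussian law. Gaussian linearization gives $\log\mathbb Ee^{\theta|\Delta\xi^*|^2}\le K\theta a\|\Delta\|_F^2$ for $0\le\theta\le1/(K_va)$, and likewise for $\Delta^\top$. The entropy inequality then yields

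$$\mathbb E|\Delta\xi|^2+\mathbb E|\Delta^\top\xi|^2\le K_va(Y+\mathcal D). \tag{S10}$$

If $\tilde x(z,\zeta)$ has variance proxy $K$, then Cauchy–Schwarz and fourth moments give

$$\sum_t\mathbb E(|\xi_t^*|+a)^2(u+\Delta\tilde x^*)_t^2\le KaY. \tag{S11}$$

**(iii) Proof of (A).** Let

$$\vartheta=\partial_xU(x,y'')+\Gamma^\top\tanh(\beta x+y''),\qquad \varrho(d)=\min(d^2,|d|).$$

By step (i), $\vartheta$ has variance proxy $Ka$ under the Gaussian law. Taylor's formula and Eq. (S7) give

$$|\Theta-\vartheta\cdot d|\le Ka|d|^2+K\sum_t\min(|y_t''|,1)\,\varrho(d_t).$$

Put $d^0=u+\alpha\Delta z$, so that $\mathbb E|d^0|^2\le K_v(Y+\mathcal D)$. We have

$$\varrho(d_t)\le4\varrho(d_t^0)+4(\Delta(x-\alpha z))_t^2.$$

The second term is controlled by Eq. (S10). For the first, note that $d^0$ depends only on $(\omega,z)$ and that $\min(|y''|,1)$ is small. The entropy inequality conditional on $(\omega,z)$ gives

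$$\mathbb E\sum_t\min(|y_t''|,1)\varrho(d_t^0)\le K\sqrt a\,\mathbb E|d^0|^2+K\big(a\mathcal D\,\mathbb E|d^0|^2\big)^{1/2}.$$

So $\mathbb E|\Theta-\vartheta\cdot d|\le K_v\sqrt a(Y+\mathcal D)$.

Next,

$$\vartheta\cdot d-\vartheta^*\cdot d^*=(\Delta^\top\vartheta)\cdot(x-x^*)+(\vartheta-\vartheta^*)\cdot d^* .$$

Equation (S10) controls the first term. In the second, the $\Gamma$ part of $\vartheta$ is $Ka$-Lipschitz in $(z,\zeta)$. The other part changes in coordinate $t$ by at most

$$K|y_t-y_t^*|+K(|y_t^*|+a)|x_t-x_t^*|.$$

By Cauchy–Schwarz and Eq. (S11), the expected difference is again at most $K_v\sqrt a(Y+\mathcal D)$.

Under $\mu_*$, $\vartheta$ is the conditional mean of $\nabla_x\log w_g$ given $(x,y)$. Integration by parts and Eq. (2) give $\mathbb E\vartheta^*x^{*\top}=A_*Q_*$. Also $\mathbb E\vartheta^*\cdot u=0$, by independence and oddness. Since $C=(I+\Delta)Q_*(I+\Delta)^\top$,

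$$\mathbb E\vartheta^*\cdot d^*=\operatorname{tr}A_*\Delta Q_*=\tfrac12\operatorname{tr}A_*\big(Q-Q_*-R-\Delta Q_*\Delta^\top\big).$$

This cancels the last term of Eq. (S9) up to $KaY$, which proves (A).

**(iv) Proof of (B).** Split $h-h^*=(I+\Delta)(x-x^*)$ using $\Pi$. The part outside the range of $\Pi$ has mean square at most $KM\mathcal D$. The other part has mean square at most $2\mathbb E|\Pi(h-u)|^2+K\operatorname{tr}\Pi C$. Hence $\mathbb E|f-f^*|^2\le K\mathcal E$.

Let $\hat x=Q_*^{1/2}z^*$ and $\hat d=u+\Delta\hat x$. Define

$$f^0=\tanh(\beta x^*+y''^*),\qquad b^0=\tanh\beta\hat x,\qquad b=\tanh\beta(u+C^{1/2}z^*).$$

Since $\hat x+\hat d=u+C^{1/2}z^*$, coordinate $t$ of $f^*-f^0-(b-b^0)$ is bounded by

$$K|(\Delta(x^*-\hat x))_t|+|(\Gamma d^*)_t|+K\big(|x_t^*-\hat x_t|+|y_t^*|\big)|\hat d_t| .$$

The vector $x^*-\hat x$ has variance proxy $Ka$. With Eq. (S11), we obtain

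$$\mathbb E|f-(f^0+b-b^0)|^2\le K(\mathcal E+aY). \tag{S12}$$

Let $\epsilon=s^+-f$ and $\bar\epsilon=\mathbb E[\epsilon\mid\omega,x,y]$. Pinsker's inequality and superadditivity of relative entropy give $\mathbb E|\bar\epsilon|^2\le2\mathcal D$. Given $\omega$, the vectors $f^0$ and $b^0$ have mean zero, and $b_t$ has mean $F(u_t,C_{tt})$. Jensen's inequality now gives (B).

**(v) Proof of (C).** Put $\mathcal E'=\mathcal E+\operatorname{tr}R+\mathbb E|u|^2$ and $Y'=Y_0+\mathcal E'$. Define the seminorm

$$[B]=\sup\{\operatorname{tr}\Omega B:\ \Omega\text{ symmetric with zero diagonal},\ \|\Omega\|\le1,\ \|\Omega\|_F^2\le Y'\}.$$

By Cauchy–Schwarz, any two random vectors satisfy

$$[\mathbb E\xi\xi'^\top]^2\le\mathbb E|\xi'|^2\,\min\big(\mathbb E|\xi|^2,\ Y'\|\mathbb E\xi\xi^\top\|\big). \tag{S13}$$

Write $B\approx B'$ when $[B-B']\le K\sqrt{Y'\mathcal E'}+K\sqrt a\,Y'$.

Let $b'=\tanh(\beta Q^{1/2}z^*)$ and $\tilde f=f^0+b'-b^0$. Equation (S12) and the Powers–Størmer inequality give

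$$\mathbb E|f-\tilde f|^2\le K(\mathcal E'+aY'),\qquad \mathbb E|b'-b^0|^2+\mathbb E|f-f^0|^2\le KY' .$$

Moreover $\|\mathbb Ef^0f^{0\top}\|\le K$, since $f^0$ is odd and Lipschitz in Gaussian variables. We make three comparisons.

First, the Hanson–Wright bound and the entropy inequality give $\mathbb E\epsilon^\top\Omega\epsilon\le\mathcal D/\theta+K\theta Y'$ for $0<\theta\le1/K$. As $\mathcal D\le Y'$, optimizing gives $\mathbb E\epsilon\epsilon^\top\approx0$. Apply Eq. (S13) to the remaining terms, writing each of $f$ and $\tilde f$ as $f^0$ plus a remainder. We find

$$\mathbb Es^+s^{+\top}\approx\mathbb Eff^\top\approx\mathbb E\tilde f\tilde f^\top .$$

Second, $f^0-b^0$ is centred with covariance at most $KaI$. Indeed, $f^0-\tanh(\beta\alpha z^*)$ is small and odd. For $\tanh(\beta\alpha z^*)-b^0$, use the Gaussian Poincaré inequality and $\|Q_*^{1/2}-\alpha I\|\le Ka$. By Eq. (S13),

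$$\mathbb E\tilde f\tilde f^\top-\mathbb Ef^0f^{0\top}\approx\mathbb Eb'b'^\top-\mathbb Eb^0b^{0\top},$$

because the two sides differ by $\mathbb E(f^0-b^0)(b'-b^0)^\top$ and its transpose. Off the diagonal, $\mathbb Ef^0f^{0\top}=Q_*$. The right side is $\psi(Q)-\psi(Q_*)$, with $\psi$ applied entrywise.

Third, let $\tilde\psi(q)=\psi(q)/q$, which is $K$-Lipschitz on $[-1,1]$. With $\circ$ the entrywise product,

$$\psi(Q)-\psi(Q_*)=(Q-Q_*)\circ\tilde\psi(Q)+Q_*\circ\big(\tilde\psi(Q)-\tilde\psi(Q_*)\big).$$

The rows of $Q^{1/2}$ and $Q_*^{1/2}$ are unit vectors. So $|(Q-Q_*)_{tt'}|$ is at most the sum of the norms of rows $t$ and $t'$ of $Q^{1/2}-Q_*^{1/2}$. The off-diagonal part of the last term therefore has Frobenius norm at most $Ka\sqrt{Y_0}$, and that term is $\approx0$.

The matrix $\tilde\psi(Q)$ is positive semidefinite with diagonal $\kappa$. By Schur's inequality, entrywise multiplication by it contracts the operator and Frobenius norms by the factor $\kappa$. It therefore contracts $[\cdot]$ by $\kappa$.

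Since $Q_*$ is shift invariant, $[\mathbb Es^+s^{+\top}-Q_*]=[Q-Q_*]$. The three comparisons yield

$$(1-\kappa)[Q-Q_*]\le K\sqrt{Y'\mathcal E'}+K\sqrt a\,Y' . \tag{S14}$$

It remains to bound the left side from below. Let $(\delta_j,e_j)$ be the eigenpairs of $Q^{1/2}-Q_*^{1/2}$. Then

$$e_j^\top(Q-Q_*)e_j=\delta_j\,e_j^\top(Q^{1/2}+Q_*^{1/2})e_j,$$

and the last factor is at least $\max(|\delta_j|,1/2)$. Take for $\Omega$ one half of the off-diagonal part of $\sum_j\operatorname{sgn}(\delta_j)\min(|\delta_j|,1)e_je_j^\top$. As $Q-Q_*$ has zero diagonal, this gives $[Q-Q_*]\ge Y_0/4$.

With Eq. (S14) and small $a$, we conclude that $Y'\le K\mathcal E'$. This proves (C). ∎

## Supplementary Note 5: Proof of Theorem 1

Fix $T\ge5$ and a real $g$. We have

$$\operatorname{tr}P_g^T=\sum_{S\in\{\pm1\}^{N\times T}}\prod_iw_g\big(S_i,(JS)_i\big).$$

We show that $N^{-1}\log\operatorname{tr}P_g^T\to T\varphi_T(g)$ almost surely when $\beta|g|<r$, with $r$ independent of $T$.

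**(i) Upper bound.** Work along an arbitrary subsequence. Restrict the sum to the value of $Q_S$ that contributes most, which loses a polynomial factor. Pass to a further subsequence on which this value converges to some $Q$.

Let $M\ge16$ and $\varepsilon>0$ be chosen below. Apply Lemma 2 to the normalized restricted weights, with $v=M/\varepsilon$. Lemma 3 gives

$$\limsup N^{-1}\log\operatorname{tr}P_g^T\le\mathcal V+\frac{\varepsilon}{2M}\operatorname{tr}R. \tag{S15}$$

Let $\Pi$ project on the eigenvalues of $Q$ above $M$, and put $\tau(M)=(M/\varepsilon)\operatorname{rank}\Pi$. Lemma 3 gives

$$\mathcal E\le M\mathcal D+(1+L^2)\tau(M),\qquad \mathbb E|u|^2\le L^2\operatorname{tr}R.$$

Equation (S6) and (B) give $\operatorname{tr}R\le K(\mathcal E+aY)$. Inserting this in (C), we obtain for small $a$

$$Y\le K_1\big(M\mathcal D+\tau(M)\big). \tag{S16}$$

The constant $K_1$ does not depend on $M$, $\varepsilon$ or $T$.

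Now fix $\varepsilon=1/4K_1$ and an integer $k\ge11K_1/\varepsilon$. Let $e$ be a unit eigenvector of $Q$ with eigenvalue $\theta>16$. Then $|(Q^{1/2}-Q_*^{1/2})e|^2\ge\theta/4$. Summing a geometric series for each such eigenvalue gives

$$\sum_{j=2}^{k+1}\tau(4^j)\le\frac4{3\varepsilon}\sum_{\theta>16}\theta\le\frac{16Y_0}{3\varepsilon}.$$

So some $M\in\{4^2,\dots,4^{k+1}\}$ has $\tau(M)\le Y_0/2K_1$. This choice depends only on $Q$, so it can be made before applying Lemma 2.

With this $M$, Eq. (S16) gives $Y\le2K_1M\mathcal D$. By (A), the right side of Eq. (S15) is at most

$$T\varphi_T-\mathcal D\Big(\tfrac34-K_v\sqrt a\,(2K_1M+1)\Big).$$

Both $M$ and $v$ range over finite sets that do not depend on $T$. For small $a$ the bracket is positive, and the upper bound follows.

**(ii) Lower bound.** Let $\pi_*$ be the spin marginal of $\mu_*$. It has mean zero and second moment $Q_*$. Choose empirical distributions $\pi_N\to\pi_*$. Let $X_N$ be the sum of $\prod_iw_g(S_i,(GS)_i)$ over all $S$ whose rows have empirical distribution $\pi_N$.

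Replacing $G$ by $J$ changes $\log X_N$ by $o(N)$, since $\bar m_S\to0$ and $\log w_g$ is Lipschitz. Stirling's formula gives

$$\frac1N\log\mathbb EX_N\to H(\pi_*)+\sum_s\pi_*(s)\log\mathbb E_{\mathcal N(0,Q_*)}w_g(s,h)=T\varphi_T .$$

In the same way, $\limsup N^{-1}\log\mathbb EX_N^2$ is at most the supremum of

$$H(\pi)+\sum_s\pi(s)\log\mathbb E_{\mathcal N(0,Q)}w_g(s,h).$$

Here $\pi$ ranges over spin laws on two cycles with both marginals $\pi_*$, and $Q$ is the second moment of $\pi$. In particular $\|Q\|\le2\|Q_*\|\le4$.

This expression equals $\mathcal V$ with $u=0$ and $C=Q$, for the law in which $s\sim\pi$ and $h$ has conditional law proportional to $w_g\,\mathcal N(0,Q)$. Apply Proposition 3 with $\Pi=0$ and $M=v=4$. Then (C) gives $Y\le K\mathcal D$, and (A) gives $\mathcal V\le2T\varphi_T$ for small $a$.

The Paley–Zygmund inequality now shows that $X_N\ge\frac12\mathbb EX_N$ with probability at least $e^{-o(N)}$. The function $\log X_N$ is $K_T\sqrt N$-Lipschitz in the standard Gaussians $\sqrt NG_{ij}$. Its deviations of order $N$ therefore have exponentially small probability. Hence $\liminf N^{-1}\log X_N\ge T\varphi_T$ almost surely.

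**(iii) Long times.** The entries of $P_g$ lie between $e^{-B}$ and $e^{B}$, where

$$B=K(1+|g|)\big(N+\max_{\mathbf s}\|J\mathbf s\|_1\big).$$

The entries of its Perron vector therefore have ratios at most $e^{2B}$. Comparison with this vector gives, for every initial law,

$$|\log\operatorname{tr}P_g^T-T\Lambda_N(g)|+|\log Z_n(g)-n\Lambda_N(g)|\le KB. \tag{S17}$$

When $\|J\|\le L$, we have $B=O(N)$. Both the upper and the lower limit of $\Lambda_N/N$ are thus within $O(1/T)$ of $\varphi_T$. They must coincide, and $\varphi_T$ converges to their common value. Convexity extends the almost sure convergence from a countable dense set of $g$ to all $g$ with $\beta|g|<r$.

By Proposition 1 and Vitali's theorem, $\varphi_T$ converges with all its derivatives on the complex ball $\beta|g|<r_0$. Supplementary Note 1 then gives Eq. (4). When $\beta L\le1/2$, the constants in Eq. (S6) and Proposition 3 are uniform in $\beta$, and hence so is $r$. ∎

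## Supplementary Note 6: Tail probabilities, phase transition and universality

**(i) Proof of Corollary 1.** Equation (S17) gives $(Nn)^{-1}\log\langle e^{\lambda W_n}\rangle\to\varphi_{\rm ep}(\lambda)$ for $|\lambda|<r/(\sqrt2\beta)$. The limit is analytic, convex and not affine, hence strictly convex.

Chernoff's inequality gives the upper bound on the tail. Under the law tilted by $e^{\lambda'W_n}$, the variable $W_n/Nn$ converges in probability to $\varphi'_{\rm ep}(\lambda')$. Changing measure with $|\lambda'|$ slightly larger than $|\lambda|$, and letting $\lambda'\to\lambda$, gives the lower bound. The expansion of $I$ follows from Eq. (5).

For small $\beta$ the admissible interval contains $[-1,0]$. The matrices $P_{(\lambda,-\lambda)}$ and $P_{(-1-\lambda,1+\lambda)}$ are transposes of each other. So $\varphi_{\rm ep}(\lambda)=\varphi_{\rm ep}(-1-\lambda)$, and $\varphi'_{\rm ep}(-1)=-\sigma$. ∎

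**(ii) Proof of Theorem 2.** The diagonal entries of $P_{(\lambda,-\lambda)}$ are $P(\mathbf s,\mathbf s)$. Thus $\Lambda_N(\lambda,-\lambda)\ge\max_{\mathbf s}\log P(\mathbf s,\mathbf s)$.

Let $P^0$ be the transition matrix with $J_0=0$, and fix $\varepsilon>0$. Let $X$ be the sum of $P^0(\mathbf s,\mathbf s)$ over the states satisfying

$$\Big|\sum_is_i\Big|\le N^{3/4},\qquad\log P^0(\mathbf s,\mathbf s)\ge-N(\mathcal S+\varepsilon).$$

We have $\mathbb EP^0(\mathbf s,\mathbf s)=2^{-N}$. Under the law biased by $P^0(\mathbf s,\mathbf s)$, the terms $-\log p(s_i\mid(G\mathbf s)_i)$ are independent and identically distributed with mean $\mathcal S$. The law of large numbers gives $\mathbb EX\to1$.

For two states with overlap $q$,

$$\mathbb E\,P^0(\mathbf s,\mathbf s)P^0(\mathbf s',\mathbf s')=2^{-N}\prod_i\frac{1+s_is_i'\psi(q)}2 .$$

For fixed $\mathbf s$ and $q$, the products sum over $\mathbf s'$ to at most one. Hence $\mathbb EX^2\le N+1$, and $X>0$ with probability at least $1/2N$ for large $N$.

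The maximum of $\log P^0(\mathbf s,\mathbf s)$ over $|\sum_is_i|\le N^{3/4}$ is $K\sqrt N$-Lipschitz in the standard Gaussians. Restoring $J_0$ changes it by $o(N)$. Concentration therefore gives, almost surely and for all $\lambda$,

$$\liminf_N\Lambda_N(\lambda,-\lambda)/N\ge-\mathcal S=-\mathbb E\,\eta(\tanh\beta z)\ge-K_2/\beta, \tag{S18}$$

where $K_2=(2\pi)^{-1/2}\int\eta(\tanh x)\,dx$.

By Proposition 1 and Cauchy's estimate, $\varphi_{\rm ep}(\lambda)\le\beta\chi\lambda+K\beta^2\lambda^2$ for $\beta|\lambda|\le r_0/4$, with $K$ absolute. For large $\beta$ we have $\chi\ge1/2$. Taking $c_1=4K_2$ gives $\varphi_{\rm ep}(-c_1/\beta^2)<-K_2/\beta$ for all $\beta$ above an absolute $\beta_1$.

By Theorem 1, any subsequential limit agrees with $\varphi_{\rm ep}$ near zero. If it were analytic at every point of $[-c_1/\beta^2,0)$, it would agree with $\varphi_{\rm ep}$ on that whole interval. This contradicts Eq. (S18). ∎

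**(iii) Proof of Corollary 2.** We use Lindeberg's replacement method, as in Ref. [23]. For fixed $T$ and $g$, the first three derivatives of $\log\operatorname{tr}P_g^T$ in any single entry $G_{ij}$ are bounded by $K_T$. Replacing the entries one at a time by Gaussians changes its expectation by at most

$$K_T\sum_{ij}\big(\mathbb E\min(G_{ij}^2,|G_{ij}|^3)+N^{-3/2}\big)=o(N).$$

The Efron–Stein inequality bounds its variance by $K_TN$, for both coupling laws. Hence $N^{-1}\log\operatorname{tr}P_g^T\to T\varphi_T$ in $L^1$.

Symmetrization and a union bound over pairs of sign vectors give

$$\mathbb E\max_{\mathbf s}\|G\mathbf s\|_1\le K\sqrt N\,\mathbb E\|G\|_F\le KN.$$

So $\mathbb EB=O(N)$ in Eq. (S17). Letting $T\to\infty$ completes the proof. ∎
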